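\documentclass[11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\parskip 1ex

\title{Asynchronous Renaming by Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Renaming among asynchronous crash-prone processes that share multi-writer read-write registers.
At most $k$ processes start with distinct names in $[N]=\{1,\ldots,N\}$ and have to choose distinct names in a smaller range.
For known $k$ and~$N$, Chlebus and Kowalski proved that the range $[2^{15}k]$ can be reached wait-free in $\cO(\log k(\log N+\log k\log^*\frac{N}{k}))$ local steps with $\cO(k\log\frac{N}{k})$ registers.
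We give a simpler proof of this theorem, consisting of one union bound for hash functions and two geometric sums.
It yields the range $[2^{13}k]$ in $\cO(\log k\log\frac{N}{k})$ local steps with $\cO(k\log\frac{N}{k})$ registers.
After a change of one parameter, the number of steps is also $\cO(\log N\log\log k)$.
Like the original algorithm, ours is deterministic but not explicit: its code contains functions that are shown to exist by the probabilistic method.
\end{abstract}

\section{Introduction}

We work in a system of $n$ asynchronous processes, any of which may crash, whose only means of communication are shared read-write registers.
In the Renaming problem, at most $k\le n$ of the processes participate.
They arrive with distinct \emph{original names} from $[N]=\{1,\ldots,N\}$, and those that do not crash must leave with distinct \emph{new names} from a range~$[M]$.
Names are never given back.
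Following~\cite{CK}, we speak of \emph{$(k,N)$-renaming} when the code may depend on both $k$ and~$N$.
The costs of an algorithm are the bound~$M$, the number of registers, and the number of \emph{local steps}, which is the largest number of reads and writes made by one process.

The main theorem of Chlebus and Kowalski~\cite[Theorem~1]{CK} says that, for $N\ge 2^{15}k$, there is a deterministic wait-free $(k,N)$-renaming algorithm with $M=2^{15}k$ that uses $\cO(k\log\frac{N}{k})$ registers and
\begin{equation}
\label{eqn:CK}
\cO\Bigl(\log k\,\Bigl(\log N+\log k\log^*\frac{N}{k}\Bigr)\Bigr)
\end{equation}
local steps.

\paragraph{Contributions of this paper.}

We prove this theorem from first principles, with $M=2^{13}k$, with $\cO(k\log\frac{N}{k})$ registers, and with $\cO(\log k\log\frac{N}{k})$ in place of~\eqref{eqn:CK}.
The whole proof consists of Lemmas~\ref{lem:splitter}--\ref{lem:shrink} and Theorem~\ref{thm:main}.

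We keep the outline of the algorithm in~\cite{CK}.
The range of names is reduced in a number of \emph{epochs}.
An epoch is divided into \emph{stages}, each of which halves a bound~$x$ on the number of processes that still need a name.
In~\cite{CK}, a stage is built on a lossless expander of degree $4\lg\frac{N}{x}$, where $[N]$ is the current range.
This degree grows as $x$ falls, so an epoch allows for $\Omega(\log^2k)$ steps even when $N=\cO(k)$.
The epochs therefore have to be counted with care, which is done by analyzing the recurrence $N_{j+1}=24e^4k\lg\frac{2N_j}{k}$.
We make two changes.

First, a stage is a list of separate hash tables.
We need only that every set of exactly~$x$ names is hashed well into \emph{one} of the tables.
This follows by bounding the probability that a single table fails and raising the bound to a power.
It replaces the existence proof for lossless expanders, which ranges over sets of all sizes up to~$x$ and their possible neighborhoods, as well as the lemmas on unique neighbors and matchings~\cite[Lemmas~2--4]{CK}.

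Second, a table meant for $x$ processes has size proportional to $\sqrt{kx}$ rather than to~$x$.
These sizes still sum to $\cO(k)$ over the stages, and the spare room cancels the factor $(k/x)^x$ in the number of sets to be handled.
Hence the same number of tables serves every stage.
Both the time and the space of an epoch are then \emph{proportional} to the number~$d$ of bits by which the names are too long.
It is enough to halve $d$ in every epoch, and the number of epochs plays no role.
This removes the analysis of the recurrence~\cite[Lemmas~7 and~8]{CK} and the iterated logarithms.

We add two consequences that the main proof does not need.
With fewer tables in late stages, the algorithm takes $\cO(\log N\log\log k)$ local steps (Theorem~\ref{thm:trim}).
For $N$ polynomial in~$k$, this is $\cO(\log k\log\log k)$, where~\eqref{eqn:CK} gives $\cO(\log^2k\log^*k)$.
If $n$ and $N$ are known but $k$ is not, then $\cO(\log k\log N\log\log k)$ local steps suffice for $\cO(k)$ names (Corollary~\ref{cor:unknown}).
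The corresponding bound in~\cite[Theorem~2]{CK} is $\cO(\log^2k\,(\log N+\log k\log^*N))$.

\paragraph{Related work.}

Renaming goes back to Attiya et al.~\cite{ABDPR}.
Moir and Anderson~\cite{MA} obtained $k(k+1)/2$ names in $\cO(k)$ steps from a grid of splitters, objects derived from Lamport's fast mutual exclusion algorithm~\cite{Lamport}.
Aspnes~\cite{Aspnes} reduced the size of such a network to $\cO(k^{3/2})$.
Attiya and Fouren~\cite{AF} obtained $6k-1$ names in $\cO(k\log k)$ steps.
These bounds do not depend on~$N$.
Sublinear time requires a restriction on the original names: once $k$, $M$ and the number of registers are fixed, $k-1$ steps are necessary for large enough~$N$~\cite{CK}.
The paper~\cite{CK} is the closest to ours, and we know of no other proof of its main theorem.
It also treats Store\&Collect and the selection of infinitely many names, which we do not revisit.

The combinatorial ingredients have precedents too.
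Isolating a constant fraction of the contenders at a time, by a fixed schedule found at random, is the method of Koml\'os and Greenberg~\cite{KG} for multiple-access channels.
Lemma~\ref{lem:hash} is a variant of the standard existence argument for selectors, see De~Bonis et al.~\cite{DGV}.
Tables that shrink more slowly than the population that reaches them occur in the multilevel hashing of Broder and Karlin~\cite{BK}.
They were used for randomized renaming with test-and-set by Alistarh et al.~\cite{AAGW,AKMS}.
Here the spare room pays for a union bound over all sets of names.

\section{Technical Preliminaries}

Registers are atomic, can hold a name, and can be read and written by all processes.
Processes may start at different times, and local computation is free.
Our bounds on local steps hold in every execution, so the algorithms are wait-free.
We write $\lg$ for the binary logarithm, and in asymptotic bounds $\log z$ stands for $\max\{1,\lg z\}$.
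From now on,
\[
M=2^{13}k\ .
\]

\paragraph{Splitters.}

A \emph{splitter}~\cite{Lamport,MA} is a pair of registers accessed by the procedure in Figure~\ref{fig:splitter}.
A process invokes it at most once, and either wins or loses within four steps.
We recall the usual argument for its correctness.

\begin{figure}[ht]
\hrule\medskip
\textsf{procedure} \textsc{Splitter}
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item write $\texttt{Last}\leftarrow v$
\item read \texttt{Door}; \texttt{if} it is \texttt{closed} \texttt{then return lose}
\item write $\texttt{Door}\leftarrow\texttt{closed}$
\item read \texttt{Last}; \texttt{if} it equals $v$ \texttt{then return win else return lose}
\end{enumerate}
\medskip\hrule
\caption{\label{fig:splitter}
Code for a process whose current name is~$v$. Register \texttt{Door} is initially \texttt{open}.}
\end{figure}

\begin{lemma}[\cite{Lamport,MA}]
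\label{lem:splitter}
If the processes invoking a splitter have distinct names, then at most one of them wins.
A process loses only if another process also invokes the splitter.
\end{lemma}

\begin{proof}
A process that is alone finds the door open and reads back its own name.
Suppose that $p$ and $q$ both win, and that $p$ writes to \texttt{Last} before $q$ does.
Since $p$ reads back its own name, $q$ executes line~1 after $p$ executes line~4.
Then $q$ finds the door closed, a contradiction.
\end{proof}

\paragraph{Hash functions.}

Let $h$ be a function and $X$ a subset of its domain.
An element $v\in X$ \emph{collides} if $h(v)=h(w)$ for some other $w\in X$.
We say that $h$ \emph{scatters}~$X$ if at most half of the elements of~$X$ collide.

\begin{lemma}
\label{lem:hash}
Let $d\ge1$ and $1\le x\le k$ be integers, and let $m=\lceil 64\sqrt{kx}\,\rceil$.
There is a list of $32d$ functions from $[2^dM]$ to $[m]$ such that every set $X\subseteq[2^dM]$ of size~$x$ is scattered by one of them.
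\end{lemma}

\begin{proof}
Fix $X$, and choose the values of a function~$h$ one at a time, independently and uniformly in~$[m]$.
Call an element of~$X$ a \emph{repeat} if it gets the same value as an earlier element of~$X$.
Whatever the earlier values are, this has probability at most $x/m\le 1$.
Among elements sharing a value, all but the first are repeats, so at least half of the colliding elements are repeats.
Thus, if $h$ does not scatter~$X$, then some $\lceil x/4\rceil$ elements are all repeats.
There are at most $2^x$ choices of these elements, so
\begin{equation}
\label{eqn:one}
\Pr[\,h\text{ does not scatter }X\,]
\le 2^x\Bigl(\frac{x}{m}\Bigr)^{x/4}
=\Bigl(\frac{16x}{m}\Bigr)^{x/4}
\le\Bigl(\frac{x}{16k}\Bigr)^{x/8}.
\end{equation}
Hence $32d$ independent functions all fail to scatter~$X$ with probability at most
$\bigl(\frac{x}{16k}\bigr)^{4dx}\le\bigl(2^{-16d}\cdot\frac{x}{k}\bigr)^x$.
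The number of sets~$X$ is
\begin{equation}
\label{eqn:sets}
\binom{2^dM}{x}\le\Bigl(e\,2^{d+13}\cdot\frac{k}{x}\Bigr)^x .
\end{equation}
The product of the last two bounds is $(e\,2^{13-15d})^x\le(e/4)^x<1$, so some list works for all~$X$.
\end{proof}

\section{Bounded Selection}

We first describe one epoch, called \textsc{Shrink}$(k,d)$, where $d\ge1$ is an integer.
It turns names from $[2^dM]$ into names from $[dM]$.

Let $x_i=\lfloor k/2^i\rfloor$.
The epoch has stages $i=0,1,\ldots,\lfloor\lg k\rfloor$.
Stage~$i$ has $32d$ \emph{tables}, each an array of $\lceil 64\sqrt{kx_i}\,\rceil$ splitters.
Table~$t$ of this stage is addressed by the $t$th function $h_{i,t}$ of a fixed list given by Lemma~\ref{lem:hash} for $x=x_i$.
The splitters of the whole epoch are numbered consecutively from~$1$.
A process tries one splitter in each table, and the number of the first splitter it wins becomes its new name; see Figure~\ref{fig:shrink}.

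\begin{figure}[ht]
\hrule\medskip
\textsf{algorithm} \textsc{Shrink}$(k,d)$
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item \texttt{for} $i\leftarrow 0$ \texttt{to} $\lfloor\lg k\rfloor$ \texttt{do}
\item \qquad \texttt{for} $t\leftarrow 1$ \texttt{to} $32d$ \texttt{do}
\item \qquad\qquad invoke the splitter at position $h_{i,t}(v)$ in table $t$ of stage $i$
\item \qquad\qquad \texttt{if} the outcome is \texttt{win} \texttt{then return} the number of this splitter
\item give up
\end{enumerate}
\medskip\hrule
\caption{\label{fig:shrink}
One epoch, for a process whose current name is $v\in[2^dM]$.}
\end{figure}

\begin{lemma}
\label{lem:shrink}
Algorithm \textsc{Shrink}$(k,d)$ takes at most $128d(1+\lg k)$ local steps and uses at most $2dM$ registers.
If the processes invoking it have distinct names in $[2^dM]$, then it returns distinct names in $[dM]$.
If, in addition, there are at most $k$ such processes, then none gives up.
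\end{lemma}

\begin{proof}
A process takes at most four steps per table, which gives the bound on steps.
The number of splitters is at most
\[
32d\sum_{i\ge0}65k\,2^{-i/2}<32\cdot65\cdot\tfrac{7}{2}\cdot dk<dM\ .
\]
This bounds the registers and the new names, which are distinct by Lemma~\ref{lem:splitter}.

Fix an execution with at most $k$ participants.
We show by induction that at most $x_i$ of them ever reach stage~$i$, where giving up counts as reaching stage $\lfloor\lg k\rfloor+1$.
This holds for $i=0$.
Suppose it holds for some $i\le\lfloor\lg k\rfloor$.
Take a set $X\subseteq[2^dM]$ of size~$x_i$ that contains the names of all the processes that ever reach stage~$i$.
Some $h_{i,t}$ scatters~$X$.
A process that reaches stage $i+1$ has lost in table~$t$ of stage~$i$, so its name collides in~$X$ under~$h_{i,t}$, by Lemma~\ref{lem:splitter}.
There are at most $\lfloor x_i/2\rfloor=x_{i+1}$ such names, which completes the induction.
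Since $x_{\lfloor\lg k\rfloor+1}=0$, no process gives up.
\end{proof}

\paragraph{Renaming with known $k$ and $N$.}

Algorithm \textsc{Hash-Rename}$(k,N)$ works as follows.
If $N\le M$, then every process keeps its original name.
Otherwise, let $D$ be the least power of two such that $D\ge\lg\frac{N}{k}$.
A process executes
\[
\textsc{Shrink}(k,D),\ \ \textsc{Shrink}(k,D/2),\ \ \ldots,\ \ \textsc{Shrink}(k,2),\ \ \textsc{Shrink}(k,1)\ .
\]
It enters the first epoch with its original name, and each later epoch with the name returned by the previous one.
Every epoch has its own registers.
A process that gives up in an epoch leaves the algorithm without a name.

\begin{theorem}
\label{thm:main}
For $1\le k\le N$, algorithm \textsc{Hash-Rename}$(k,N)$ is a deterministic wait-free $(k,N)$-renaming algorithm with new names in $[2^{13}k]$.
It takes $\cO(\log k\log\frac{N}{k})$ local steps and uses $\cO(k\log\frac{N}{k})$ registers.
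\end{theorem}

\begin{proof}
We may assume $N>M$.
We have $N\le2^DM$, and $dM\le2^{d/2}M$ for $d=2,4,8,\ldots$\,.
So Lemma~\ref{lem:shrink} applies to each epoch in turn: no process gives up, and the last epoch returns distinct names in~$[M]$.
The values of~$d$ sum to less than $2D<4\lg\frac{N}{k}$.
By the same lemma, there are at most $512(1+\lg k)\lg\frac{N}{k}$ local steps and at most $8M\lg\frac{N}{k}$ registers.
\end{proof}

Since $\log k\log\frac{N}{k}\le\log k\log N$, this proves the theorem of Chlebus and Kowalski.

\paragraph{Renaming with fewer tables.}

Estimate~\eqref{eqn:one} improves as $x$ decreases, so the late stages have more tables than they need.

\begin{theorem}
\label{thm:trim}
For $1\le k\le N$, there is a deterministic wait-free $(k,N)$-renaming algorithm that meets all the bounds of Theorem~\ref{thm:main} and takes $\cO(\log N\log\log k)$ local steps.
\end{theorem}

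\begin{proof}
Assume $N>M$.
In the proof of Lemma~\ref{lem:hash}, put $\lambda=\lg\frac{16k}{x}\ge4$.
The bound in~\eqref{eqn:one} equals $2^{-\lambda x/8}$, and the bound in~\eqref{eqn:sets} equals $(e\,2^{d+9+\lambda})^x<2^{(12d+\lambda)x}$.
Therefore a list of $8+\lceil 96d/\lambda\rceil$ functions suffices.
Give each stage of \textsc{Hash-Rename}$(k,N)$ only this many tables.
This number is at most $8+24d\le32d$, so Lemma~\ref{lem:shrink} and Theorem~\ref{thm:main} remain valid with the same proofs.

Let $L=\lfloor\lg k\rfloor+1$.
We have $\lambda\ge i+4$ in stage~$i$, so the number of tables in an epoch is at most
\[
\sum_{i=0}^{L-1}\Bigl(9+\frac{96d}{i+4}\Bigr)=\cO(L+d\log L)\ .
\]
The $1+\lg D$ epochs together take $\cO(L+L\lg D+D\log L)$ local steps.
This is $\cO((L+D)\log L)$, because $L\lg D=L\lg L+L\lg\frac{D}{L}\le L\lg L+D$.
Finally, $L+D=\cO(\log N)$.
\end{proof}

\paragraph{Renaming with known $N$ and unknown $k$.}

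Now let $k$ be the actual number of participants, which does not appear in the code.
We guess it by doubling, as in~\cite{CK}.
For $g=1,2,4,\ldots,2^{\lceil\lg n\rceil}$, a process runs a separate copy of the $(g,N)$-renaming algorithm of Theorem~\ref{thm:trim}.
If it obtains a name~$v$, then it halts with the new name $2^{13}g+v$.
If it gives up, then it tries the next guess with its original name.

\begin{corollary}
\label{cor:unknown}
If $n$ and $N\ge n$ are known, then any $k\le n$ processes can deterministically acquire distinct names in $[2^{15}k]$ without knowing~$k$, in $\cO(\log k\log N\log\log k)$ local steps and with $\cO(n\log\frac{N}{n})$ registers.
\end{corollary}

\begin{proof}
Only the last claim of Lemma~\ref{lem:shrink} depends on the number of participants.
So the copy for a guess~$g$ always keeps its bound on steps and yields distinct new names in the interval $(2^{13}g,2^{14}g]$.
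These intervals are disjoint.
No process gives up for $g=2^{\lceil\lg k\rceil}<2k$.
Hence the new names are at most $2^{15}k$, and a process runs $\cO(\log k)$ copies, each for $\cO(\log N\log\log k)$ steps.
The copy for $g=2^{\lceil\lg n\rceil-j}$ uses $\cO(n2^{-j}(j+\log\frac{N}{n}))$ registers, and the sum over $j\ge0$ is $\cO(n\log\frac{N}{n})$.
\end{proof}

We do not know whether the factor $\log\log k$ in Theorem~\ref{thm:trim} can be removed.

\begin{thebibliography}{99}

\bibitem{AAGW}
D.~Alistarh, J.~Aspnes, G.~Giakkoupis, and P.~Woelfel.
Randomized loose renaming in $O(\log\log n)$ time.
In \emph{Proc.\ ACM Symposium on Principles of Distributed Computing (PODC)}, pages 200--209, 2013.

\bibitem{AKMS}
D.~Alistarh, J.~Kopinsky, A.~Matveev, and N.~Shavit.
The LevelArray: A fast, practical long-lived renaming algorithm.
arXiv:1405.5461, 2014.

\bibitem{Aspnes}
J.~Aspnes.
Slightly smaller splitter networks.
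arXiv:1011.3170, 2010.

\bibitem{ABDPR}
H.~Attiya, A.~Bar-Noy, D.~Dolev, D.~Peleg, and R.~Reischuk.
Renaming in an asynchronous environment.
\emph{Journal of the ACM}, 37(3):524--548, 1990.

\bibitem{AF}
H.~Attiya and A.~Fouren.
Adaptive and efficient algorithms for lattice agreement and renaming.
\emph{SIAM Journal on Computing}, 31(2):642--664, 2001.

\bibitem{BK}
A.~Z. Broder and A.~R. Karlin.
Multilevel adaptive hashing.
In \emph{Proc.\ ACM-SIAM Symposium on Discrete Algorithms (SODA)}, pages 43--53, 1990.

\bibitem{CK}
B.~S. Chlebus and D.~R. Kowalski.
Asynchronous exclusive selection.
arXiv:1512.09314.
Preliminary version in \emph{Proc.\ ACM Symposium on Principles of Distributed Computing (PODC)}, pages 375--384, 2008.
We cite statements from the version with the bound~\eqref{eqn:CK}; an earlier one has $\log\log N$ in place of $\log^*\frac{N}{k}$.

\bibitem{DGV}
A.~De~Bonis, L.~Gasieniec, and U.~Vaccaro.
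Optimal two-stage algorithms for group testing problems.
\emph{SIAM Journal on Computing}, 34(5):1253--1270, 2005.

\bibitem{KG}
J.~Koml\'os and A.~G. Greenberg.
An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels.
\emph{IEEE Transactions on Information Theory}, 31(2):302--306, 1985.

\bibitem{Lamport}
L.~Lamport.
A fast mutual exclusion algorithm.
\emph{ACM Transactions on Computer Systems}, 5(1):1--11, 1987.

\bibitem{MA}
M.~Moir and J.~H. Anderson.
Wait-free algorithms for fast, long-lived renaming.
\emph{Science of Computer Programming}, 25(1):1--39, 1995.

\end{thebibliography}

\end{document}
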